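# Saturation in the extraction of common signal subspaces from perturbed signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nekrutkin and Vasilinetc (2017, SII, v. 10, 27–32) gave upper bounds for the error with which the Singular Value Decomposition of a block-Hankel matrix recovers the subspace shared by the coordinates of a signal. We determine how small this error can be under the most favorable noise. The signal is oscillating or polynomial and has a fixed number of coordinates. The noise is any series of finite power that is asymptotically orthogonal to the signal harmonics. The error is maximized over an arbitrarily narrow fixed range of ratios between the window length and the series length $N$.

For an oscillating signal with linearly independent coordinates, the error is never $o(N^{-1})$ if the noise has positive power, and never $o(N^{-3/2})$ if the noise is non-zero. For linearly dependent coordinates the orders are $N^{-3/2}$ and $N^{-5/2}$. All four orders are attained, and we find the corresponding exact orders for polynomial signals.

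**AMS 2000 subject classifications:** Primary 65G99, 65F30; secondary 41A40, 62M15.

**Keywords and phrases:** Signal subspace methods, Block-Hankel matrices, Lower bounds, Saturation.

## 1. INTRODUCTION

We begin with the model. Let $Z$ be a non-empty finite subset of the unit circle, closed under conjugation, and let $p\ge0$. Denote by $\mathbb U$ the space of complex sequences
$$u_n=\sum_{z\in Z}P_z(n)z^n,\qquad n\in\mathbb Z,$$
where the $P_z$ are polynomials of degree at most $p$. Its dimension is $d=(p+1)|Z|$. Put $\deg u=\max_z\deg P_z$, with $\deg 0=-\infty$.

The *signal* is a series $x_n\in\mathbb R^m$ whose coordinates belong to $\mathbb U$ and have all $P_z$ of degree exactly $p$. Oscillating signals correspond to $p=0$ and polynomial signals to $Z=\{1\}$. We observe $y_n=x_n+\delta e_n$ for $0\le n<N$, where $\delta\neq0$ is fixed. The noise series $(e_n)_{n\ge0}$ is called *admissible* if
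$$\sum_{n<N}|e_n|^2=O(N),\qquad \sum_{n<N}z^ne_n=o(N)\quad\text{for }z\in Z. \tag{1.1}$$
It has *positive power* if $\limsup_N N^{-1}\sum_{n<N}|e_n|^2>0$.

For $L+K=N+1$, place the $L\times K$ Hankel matrices of the coordinates of $y$ side by side. This gives the matrix $\mathbf Y=\mathbf H+\delta\mathbf E$. Let $\mathbf P_0^\perp$ be the projector on the column space of $\mathbf H$. Let $\mathbf P_0^\perp(\delta)$ be the projector on $d$ leading left singular vectors of $\mathbf Y$, with ties resolved arbitrarily. Fix $0<\alpha_1<\alpha_2<1$ and call a pair $(L,K)$ *allowed* if $\alpha_1N\le L\le\alpha_2N$. We study
$$\Delta(L,K)=\|\mathbf P_0^\perp(\delta)-\mathbf P_0^\perp\|,\qquad \Delta_N=\max_{\alpha_1N\le L\le\alpha_2N}\Delta(L,N+1-L).$$

Upper bounds for $\Delta(L,K)$ are proved in [1] for one-dimensional series and in [2] for multidimensional ones. The noise in [2] is either a sum of harmonics with frequencies outside $Z$ or a linear stationary process whose coordinates may be coupled arbitrarily. Both kinds are admissible, the second almost surely.

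The earlier results in the opposite direction that we know concern either exact recovery or a specified noise. Conditions for zero error are given in [3, sect. 6.1] and [1, th. 2.2]. Exact rates for particular examples appear in [1, sect. 4] and [4], and the effect of the noise type is studied numerically in [5]. Minimax bounds such as those of [6] assume a matrix of independent noise entries.

Here we ask for lower bounds that hold for *every* admissible noise. In approximation theory this is called a saturation problem [7, ch. 11]. The answer depends on $p$ and on
$$q=\min_{0\ne\gamma\in\mathbb R^m}\deg\langle\gamma,x\rangle .$$
Thus $q=-\infty$ exactly when the coordinates of the signal are linearly dependent. For one coordinate $q=p$, and for two generic polynomials of degree $p\ge1$ we have $q=p-1$. The table gives the outcome for the two-dimensional signals of [2].

| Signal coordinates | Bounds of [2]: harmonic noise; stationary noise | Best order, noise of positive power | Best order, non-zero noise |
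|---|---|---|---|
| oscillating, not proportional | $N^{-1}$; $N^{-1/2}\sqrt{\ln N}$ | $N^{-1}$ | $N^{-3/2}$ |
| oscillating, proportional | as above | $N^{-3/2}$ | $N^{-5/2}$ |
| polynomial, not proportional | $N^{-p}$; $N^{-p-1/2}\sqrt{\ln N}$ | $N^{q-2p-1}$ | $N^{q-2p-3/2}$ |
| polynomial, proportional | as above | $N^{-2p-3/2}$ | $N^{-2p-5/2}$ |

"Best order $N^{-\tau}$" means that $\Delta_N=O(N^{-\tau})$ for some admissible noise of the stated kind, and $\Delta_N=o(N^{-\tau})$ for none.

The difficult case is $q=-\infty$. The error is governed by $(\mathbf I-\mathbf P_0^\perp)(\delta\mathbf E\mathbf H^{\mathrm T}+\delta^2\mathbf E\mathbf E^{\mathrm T})\mathbf P_0^\perp$, and a coupling of the noise coordinates can then remove the linear term. With infinitely many coordinates, orthonormal vectors $e_n$ would remove the quadratic term too. We have to measure how well finitely many coordinates can imitate this, while allowing for cancellation between the two terms. This is done in Section 2. The main results follow in Section 3.

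## 2. INVARIANCE OF THE SIGNAL SUBSPACE AND LEAST-SQUARES RESIDUALS

### 2.1 General statements

All intervals consist of integers. A *vector* is a finitely supported complex sequence, with Euclidean norm $\|\cdot\|$ and $\ell^1$ norm $\|\cdot\|_1$. The norm and inner product of $\mathbb C^m$ are $|\cdot|$ and $\langle\cdot,\cdot\rangle$.

For an interval $J$ let $\mathbb U(J)=\{u1_J:u\in\mathbb U\}$, and let $\mathbb V(J)$ be its orthogonal complement among the vectors supported in $J$. The union $\mathbb V$ of all $\mathbb V(J)$ consists of the vectors with $\sum_jv_ju_j=0$ for all $u\in\mathbb U$. It is invariant under the shift $(Sv)_j=v_{j-1}$ and under convolution with any vector. Let $\mathbf U_t$ be the projector on $\mathbb U[0,t)$.

For an arbitrary series $y_n\in\mathbb R^m$ with block-Hankel matrix $\mathbf Y$, set
$$\beta(L,K)=\|(\mathbf I-\mathbf U_L)\mathbf Y\mathbf Y^{\mathrm T}\mathbf U_L\|,\qquad R_N=\min_{u\in\mathbb U^m}\sum_{n<N}|y_n-u_n|^2,$$
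$$F_k(v)=\sum_jv_jy_{j+k},\qquad Q_I(v,g)=\sum_{k\in I}\langle F_k(v),F_k(g)\rangle .$$
The following facts are immediate:
$$Q_{I+s}(v,g)=Q_I(S^sv,S^sg), \tag{2.1}$$
$$\beta(L,K)=\max\big\{|Q_{[0,K)}(v,g)|:\ v\in\mathbb V[0,L),\ g\in\mathbb U[0,L),\ \|v\|=\|g\|=1\big\}, \tag{2.2}$$
$$R_n\le m\max\big\{|F_0(v)|^2:\ v\in\mathbb V[0,n)\text{ real},\ \|v\|=1\big\}. \tag{2.3}$$

Below, $n$ and $N$ are sufficiently large, and $c,C$ are positive constants. In statements about an arbitrary series $y$, the constants depend only on $Z,p,m,\alpha_1,\alpha_2$ and on the parameter $A$ where it occurs.

**Lemma 2.1.** *Fix $A\ge1$. Let $J\subset[-An,An]$ have length at least $n/A$, and let $u_j=\sum_{z\in Z}\sum_{i\le p}c_{z,i}(j/n)^iz^j$. Then $\|u1_J\|^2\asymp n\sum|c_{z,i}|^2$.*

*Proof.* Consider the Gram matrix of the sequences $(j/n)^iz^j$ on $J$, divided by $n$. Its entries with $z\ne z'$ are $O(1/n)$ by Abel summation. Each diagonal block is within $O(1/n)$ of the Gram matrix of $1,t,\dots,t^p$ on a real subinterval of $[-2A,2A]$ of length at least $1/A$. These matrices are uniformly bounded and uniformly positive definite. □

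Write $\|u\|_n=\|u1_{[0,n)}\|$. By the lemma, all the norms $\|u1_J\|$ are equivalent to $\|u\|_n$, and $|u_j|\le Cn^{-1/2}\|u\|_n$ for $|j|\le An$. We use this repeatedly.

The next lemma connects $\beta$ with the error. An upper bound of the same kind as its second part is given in [1, th. 2.3].

**Lemma 2.2.** *Let $y=x+\delta e$ and let $(L,K)$ run over allowed pairs.*

1. *$\beta(L,K)\le\|\mathbf Y\|^2\Delta(L,K)$.*
2. *If $\|\mathbf E\|=o(N)$, then $\Delta(L,K)\le CN^{-2p-2}\beta(L,K)$.*

*Proof.* The first coordinate of the signal can be written as
$$x^{(1)}_{j+k}=N^p\sum_{z}\sum_{i,i'\le p}M^z_{ii'}\,(j/N)^iz^j\,(k/N)^{i'}z^k,$$
where each matrix $M^z$ tends to an invertible antidiagonal matrix. By Lemma 2.1, the $d$th singular value of $\mathbf H$ is at least $cN^{p+1}$. In particular $\mathbf P_0^\perp=\mathbf U_L$.

1. The matrix $\mathbf A=\mathbf Y\mathbf Y^{\mathrm T}-\frac12\|\mathbf Y\|^2\mathbf I$ has norm at most $\frac12\|\mathbf Y\|^2$ and commutes with $\mathbf P_0^\perp(\delta)$. Hence $\beta\le\|\mathbf A\mathbf U_L-\mathbf U_L\mathbf A\|\le2\|\mathbf A\|\Delta$.

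2. We use the $\sin\theta$ theorem [8]. It gives $\Delta\le\beta/\eta$ whenever all eigenvalues of the compression of $\mathbf Y\mathbf Y^{\mathrm T}$ to $\mathbb U[0,L)$ exceed the $(d+1)$th eigenvalue of $\mathbf Y\mathbf Y^{\mathrm T}$ by at least $\eta>0$. The former are at least $(cN^{p+1}-|\delta|\|\mathbf E\|)^2$, and the latter is at most $\delta^2\|\mathbf E\|^2$. □

For an integer $B$ define
$$\Gamma_n=\max\{\beta(L,K):\ (L,K)\text{ allowed},\ n/B\le N\le Bn\}.$$
Throughout, $B$ is a sufficiently large constant. Let $\alpha=(\alpha_1+\alpha_2)/2$ and $\rho=\alpha/(1-\alpha)$, so that large pairs with $L/K$ close to $\rho$ are allowed. These pairs also control shorter windows.

**Lemma 2.3.** *Fix $A\ge1$ and let $y$ be arbitrary.*

1. *Let $I\subset[0,An]$ be an interval, $n/A\le l\le l'\le An$, $v\in\mathbb V[0,l)$ and $u\in\mathbb U$. Then $|Q_I(v,u1_{[l,l')})|\le C\Gamma_n\|v\|\|u\|_n$.*
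2. *If $n/A\le L\le\rho K$ and $K\le An$, then $\beta(L,K)\le C\Gamma_n$.*

*Proof.* 1. Split $I$ and $[l,l')$ into a bounded number of intervals of length at most $\kappa_0n$, where $\kappa_0$ is a small constant. By (2.1), each resulting term has the form $Q_{[0,s)}(v',g)$, where
$$v'\in\mathbb V[0,t),\qquad g\in\mathbb U[t,t+s'),\qquad n/A\le t\le2An,\qquad s,s'\le\kappa_0n.$$
With $K=\lceil t/\rho\rceil$,
$$Q_{[0,s)}(v',g)=Q_{[0,K+s)}(v',g)-Q_{[0,K)}(S^sv',S^sg).$$
The vector $g$ is a difference of elements of $\mathbb U[0,t+s')$ and $\mathbb U[0,t)$ with norms at most $C\|u\|_n$. The same holds for $S^sg$, with $t+s$ in place of $t$. This gives four terms of the form (2.2), and their pairs are allowed if $\kappa_0$ is small enough.

2. Put $L'=\lceil\rho K\rceil$. For $v\in\mathbb V[0,L)$,
$$Q_{[0,K)}(v,u1_{[0,L)})=Q_{[0,K)}(v,u1_{[0,L')})-Q_{[0,K)}(v,u1_{[L,L')}).$$
The pair $(L',K)$ is allowed, and part 1 with a larger $A$ bounds the last term. □

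### 2.2 An inverse inequality

We now bound $R_n$ in terms of $\Gamma_n$ for an arbitrary series $y$. Let $n^{-1/2}\le\varepsilon\le1$ and put
$$W=\varepsilon^{-1}\sqrt n\,\Gamma_n+\varepsilon^2R_{Bn},\qquad T=\lceil7n/\rho\rceil+3n,\qquad Q(g)=Q_{[0,T)}(g,g).$$
Also set $r=m|Z|$, $M=2r+3$ and $\kappa=\min(1,\rho)/(2M)$.

We first consider vectors of $\mathbb V$ made of two long pieces from $\mathbb U$. For $Z=\{1\}$ they resemble the multiwavelets of Alpert [9]. This is the step that needs the number of coordinates to be finite.

**Lemma 2.4.** *Let $n\le t\le6n$ and $\kappa n\le h\le2\kappa n$. If $v\in\mathbb V$ is the sum of an element of $\mathbb U[0,t)$ and an element of $\mathbb U[t,t+h)$, then $Q(v)\le CW\|v\|^2$.*

*Proof.* Put $t_0=0$ and $t_i=t+(i-1)h$ for $1\le i\le M$. Then $t_M\le7n$ and $t_M-t_1\le\rho n$. Consider the cells $J_i=[t_i,t_{i+1})$, $0\le i<M$.

Let $\mathcal V$ be the space of vectors $f=\sum_iu^{(i)}1_{J_i}\in\mathbb V$ with $u^{(i)}\in\mathbb U$. Let $\mathcal V'$ consist of those that vanish on $J_0$. For $0\le i\le M-2$, let $\mathcal V_i$ consist of those supported in $J_i\cup J_{i+1}$, and let $\Pi_i$ be the projector on $\mathcal V_i$. Note that $v\in\mathcal V_0$.

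*Step 1: geometry.* For $f\in\mathcal V$, the vector $\Pi_if$ is the residual of $f1_{J_i\cup J_{i+1}}$ after projection on $\mathbb U(J_i\cup J_{i+1})$. Lemma 2.1 therefore gives
$$\|\Pi_if\|\ge c\|u^{(i+1)}-u^{(i)}\|_n. \tag{2.4}$$
Since $f\in\mathbb V$, it follows that
$$\|f\|\le\|f-u^{(0)}1_{[0,t_M)}\|\le C\max_i\|\Pi_if\|. \tag{2.5}$$
For $f\in\mathcal V'$ we subtract $u^{(1)}1_{[t_1,t_M)}$ instead, and the maximum can be taken over $i\ge1$.

If $f\in\mathcal V_i$, its orthogonality to $u^{(i)}$ gives
$$\|u^{(i)}1_{J_i}\|^2\le\|u^{(i)}1_{J_{i+1}}\|\,\|u^{(i+1)}1_{J_{i+1}}\|.$$
Together with the symmetric inequality this shows that $\|u^{(i)}\|_n\asymp\|u^{(i+1)}\|_n\asymp\|f\|$. By (2.4),
$$\|\Pi_jf\|\ge c\|f\|\qquad\text{for } f\in\mathcal V_i,\ |j-i|=1. \tag{2.6}$$

*Step 2: approximate commutation.* Let either $\mathcal X=\mathcal V$ and $I=[0,T)$, or $\mathcal X=\mathcal V'$ and $I$ be any subinterval of $[0,T)$. Write $I=[k_0,k_1)$, and let $\mathbf Q$ be the non-negative operator of the form $Q_I$ on $\mathcal X$. We claim that
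$$\|\mathbf Q\Pi_i-\Pi_i\mathbf Q\|\le C\Gamma_n\qquad\text{whenever }\mathcal V_i\subset\mathcal X. \tag{2.7}$$
It suffices to bound $Q_I(v',f)$ for unit vectors $v'\in\mathcal V_i$ and $f\in\mathcal X$ with $\Pi_if=0$.

By (2.4), $u^{(i)}=u^{(i+1)}$. Hence $f$ is a sum of a bounded number of vectors $g\in\mathbb U[t_j,t_{j'})$ with $j\le i$, $j'\ge i+2$ and $\|g\|\le C$. Indeed, the piece of $f$ on $J_i\cup J_{i+1}$ is such a vector, and its piece on any other cell is a difference of two such vectors. If $\mathcal X=\mathcal V'$, only $j\ge1$ is needed.

Shifting by $t_j$ and using (2.1) and (2.2), we get
$$|Q_I(v',g)|\le C\beta(t_{j'}-t_j,\,k_1+t_j)+C\beta(t_{j'}-t_j,\,k_0+t_j).$$
If $j\ge1$, then $t_{j'}-t_j\le\rho n\le\rho t_j$. If $j=0$, then $I=[0,T)$, the last term is absent, and $t_{j'}\le\rho T$. In both cases part 2 of Lemma 2.3 applies, and (2.7) follows.

*Step 3: approximate eigenvectors.* Let $\lambda$ be the largest eigenvalue of $\mathbf Q$. Suppose a unit vector $f$ satisfies $\|(\mathbf Q-\lambda)f\|\le C\Gamma_n$ and $\|\Pi_if\|\ge c$. By (2.7), the vector $\Pi_if/\|\Pi_if\|$ satisfies the first inequality with a larger constant. Start with an eigenvector, use (2.5) once, and then use (2.6) at most $M$ times. In every $\mathcal V_i\subset\mathcal X$ we obtain a unit vector $f_i$ with
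$$\|(\mathbf Q-\lambda)f_i\|\le C\Gamma_n. \tag{2.8}$$

*Step 4: a dimension count.* Take $\mathcal X=\mathcal V'$ and $|I|\le b=\lceil\varepsilon\sqrt n\rceil$, and denote the largest eigenvalue by $\lambda_I$. The $r+1$ vectors $f_1,f_3,\dots,f_{2r+1}$ have disjoint supports. By (2.8), every unit vector $f$ in their span satisfies
$$\lambda_I\le Q_I(f,f)+C\Gamma_n.$$

Write $f_j=\sum_zz^j\phi_z(j)$, where $\phi_z$ is a polynomial of degree at most $p$ on each cell and vanishes outside $[0,t_M)$. The functions $\phi_z$ depend linearly on $f$. Let $\tilde y$ be the residual of the least-squares fit of $y$ by $\mathbb U^m$ on $[0,Bn)$. Since $f\in\mathbb V$,
$$F_k(f)=\sum_zz^{-k}G_z(k),\qquad G_z(k)=\sum_j\phi_z(j-k)z^j\tilde y_j\in\mathbb C^m .$$
The equalities $G_z(k_0)=0$, $z\in Z$, are $r$ linear conditions. Choose a unit vector $f$ in the span that satisfies them.

By Lemma 2.1, $|\phi_z(j)-\phi_z(j-1)|\le w_j$, where $w_j=Cn^{-1/2}$ at the points $t_0,\dots,t_M$ and $w_j=Cn^{-3/2}$ at the other points of $[0,t_M]$. Thus
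$$|G_z(k+1)-G_z(k)|\le D_k:=\sum_{j=0}^{t_M}w_j|\tilde y_{j+k}|.$$
For $k\in I$ this gives $|G_z(k)|^2\le b\sum_{k'\in I}D_{k'}^2$. Therefore
$$\lambda_I\le C\Gamma_n+Cb^2\sum_{k\in I}D_k^2. \tag{2.9}$$
The numbers $D_k$ depend on neither $I$ nor $f$. By Young's inequality,
$$\sum_{k<T}D_k^2\le\|w\|_1^2R_{Bn}\le CR_{Bn}/n.$$

*Step 5: summation.* Split $[0,T)$ into at most $Cn/b$ intervals of length at most $b$, and sum (2.9). For every unit vector $f\in\mathcal V'$ we get
$$Q(f)\le C(n\Gamma_n/b+b^2R_{Bn}/n)\le CW.$$
Finally, use Step 3 with $\mathcal X=\mathcal V$. Since $f_1\in\mathcal V'$, we obtain $\lambda\le Q(f_1)+C\Gamma_n\le CW$. □

Let $\|g\|_*$ be the infimum of $\sum_t\|g_t\|$ over all representations $g=\sum_{t=n}^{5n}g_t$ with $g_t\in\mathbb U[0,t)$.

**Corollary 2.1.** *If $g\in\mathbb V$ has such a representation, then $Q(g)\le CW\|g\|_*^2$.*

*Proof.* Since $\mathbf U_{6n}g=0$, we have $g=\sum_t(g_t-\mathbf U_{6n}g_t)$. For each $t$ choose points $t=s_0<\dots<s_\nu=6n$ with gaps in $[\kappa n,2\kappa n]$. Then $\nu\le C$ and
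$$g_t-\mathbf U_{6n}g_t=\sum_{i<\nu}(\mathbf U_{s_i}g_t-\mathbf U_{s_{i+1}}g_t).$$
Each summand satisfies the conditions of Lemma 2.4 and has norm at most $2\|g_t\|$. It remains to use the triangle inequality for the seminorm $Q^{1/2}$. □

A telescoping argument now takes us from these slowly modulated vectors to the whole residual.

**Proposition 2.1.** *There exist $B$, $C$ and $n_0$, depending only on $Z,p,m,\alpha_1,\alpha_2$, such that for every series $y$, every $n\ge n_0$ and every $\varepsilon\in[n^{-1/2},1]$,*
$$R_n\le C\big(\varepsilon^{-1}\sqrt n\,\Gamma_n+\varepsilon^2R_{Bn}\big).$$

*Proof.* Let $\iota=1_{\{0\}}$. Define $\psi\in\mathbb U[2n,3n)$ by the condition that $\sum_j\psi_ju_j=u_0$ for all $u\in\mathbb U$. Then $\|\psi\|\le Cn^{-1/2}$ and $\sigma:=\iota-\psi\in\mathbb V$.

For $0\le j<2n$, the vector $S^j\psi$ is a difference of elements of $\mathbb U[0,3n+j)$ and $\mathbb U[0,2n+j)$ with norms at most $Cn^{-1/2}$. Hence, for $g$ supported in $[0,2n)$,
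$$\|g*\psi\|_*\le Cn^{-1/2}\|g\|_1, \tag{2.10}$$
and the representation that proves this uses only $t\ge2n$.

Fix $z\in Z$. For $n\le\ell\le2n$ let $u^\ell=(z^j)1_{[0,\ell)}$ and
$$g^\ell=u^\ell*\sigma=u^\ell-u^\ell*\psi\in\mathbb V.$$
By (2.10), $g^\ell$ has a representation with $\sum_t\|g_t\|\le C\sqrt n$ that uses only $t\ge\ell$. In particular
$$Q(g^\ell)\le CnW. \tag{2.11}$$

Put $v^\ell=\iota-\mathbf U_\ell\iota$. Then $\|v^\ell\|\le1$, and $v^\ell\in\mathbb V[0,t)$ for every $t\ge\ell$. Since $5n\le\rho(T-\ell)$, part 2 of Lemma 2.3 gives
$$|Q_{[0,T-\ell)}(v^\ell,g^\ell)|\le C\sqrt n\,\Gamma_n\le CW.$$
The vector $\sigma-v^\ell=\mathbf U_\ell\iota-\psi$ belongs to $\mathbb V$ and satisfies $\|\sigma-v^\ell\|_*\le Cn^{-1/2}$. Thus $Q(\sigma-v^\ell)\le CW/n$. With (2.11) and the Cauchy–Schwarz inequality we obtain
$$|Q_{[0,T-\ell)}(\sigma,g^\ell)|\le CW. \tag{2.12}$$

Now set $X_k=z^kF_k(\sigma)$ and $\Sigma_k^\ell=\sum_{j<\ell}X_{k+j}=z^kF_k(g^\ell)$. Since $\Sigma_{k+1}^{\ell-1}=\Sigma_k^\ell-X_k$,
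$$|X_k|^2=|\Sigma_{k+1}^{\ell-1}|^2-|\Sigma_k^\ell|^2+2\operatorname{Re}\langle X_k,\Sigma_k^\ell\rangle .$$
Sum this over $0\le k<T-\ell$, and denote $\Lambda_\ell=Q_{[0,T-\ell)}(g^\ell,g^\ell)$. In view of (2.12) and $T-\ell\ge n$,
$$\sum_{k<n}|X_k|^2\le\Lambda_{\ell-1}-\Lambda_\ell+CW,\qquad n<\ell\le2n .$$
Averaging over $\ell$ and using (2.11), we get $\sum_{k<n}|X_k|^2\le\Lambda_n/n+CW\le CW$.

Lastly, let $v\in\mathbb V[0,n)$ be a unit vector, and write $v=v*\sigma+v*\psi$. For the first term,
$$|F_0(v*\sigma)|^2=\Big|\sum_{k<n}v_kF_k(\sigma)\Big|^2\le\sum_{k<n}|X_k|^2\le CW.$$
The second term belongs to $\mathbb V$, and $\|v*\psi\|_*\le C$ by (2.10). Hence $|F_0(v*\psi)|^2\le Q(v*\psi)\le CW$. The result follows from (2.3). □

### 2.3 Examples: noise with a spectral zero at the signal frequencies

Let $\prod_{z\in Z}(\lambda-z)^{p+1}=\sum_{i=0}^da_i\lambda^i$. The vector $a=(a_0,\dots,a_d)$ is real and belongs to $\mathbb V$. Choose a unit vector $\gamma\in\mathbb R^m$ with $\deg\langle\gamma,x\rangle=q$, and put
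$$e_n=\zeta_n\gamma,\qquad \zeta_n=\sum_{i=0}^da_i\xi_{n+i}. \tag{2.13}$$
The series $\xi$ depends on a parameter $\theta\in[0,1]$. For $\theta=0$ take $\xi=1_{\{0\}}$. For $\theta>0$ take $\xi_n=(n+1)^{(\theta-1)/2}\epsilon_n$, where the $\epsilon_n$ are independent standard normal variables.

**Lemma 2.5.** *With probability 1 the noise (2.13) is admissible and $R_N\asymp N^\theta$. Moreover, uniformly over allowed pairs, $\|\mathbf E\|=O(N^{3/4})$ and*
$$\beta(L,K)=O\big(N^{q+1/2+\theta/2}+N^{\theta-1/2}\big),$$
*where $N^{-\infty}=0$.*

*Proof.* For a vector $v$, let $\|v\|_{(4)}$ be the norm of $\sum v_j\lambda^j$ in $L^4$ of the unit circle with normalized measure. If $v$ has length $t$, then $\|v\|\le\|v\|_{(4)}\le t^{1/4}\|v\|$.

Thus $\|\epsilon1_{[0,t)}\|_{(4)}$ is a $t^{1/4}$-Lipschitz function of a standard Gaussian vector, and its mean is at most $(3t^2)^{1/4}$. An $\ell$-Lipschitz function of such a vector exceeds its mean by $s$ with probability at most $\exp(-s^2/2\ell^2)$, see [10, th. 5.6]. By the Borel–Cantelli lemma, $\|\epsilon1_{[0,t)}\|_{(4)}=O(\sqrt t)$ almost surely. Abel summation then gives
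$$\|\xi1_J\|_{(4)}=O(N^{\theta/2})\quad\text{uniformly over intervals }J\subset[0,2N). \tag{2.14}$$
For $\theta=0$ this bound is trivial.

The space $\mathbb U$ is invariant under time reversal, so $a*u=0$ for $u\in\mathbb U$. Hence $a*(u1_{[0,t)})$ is supported in $[0,d)\cup[t,t+d)$, and at most $2d$ terms survive on the right-hand side of
$$\sum_{k<t}u_k\zeta_{j+k}=\sum_i\big(a*(u1_{[0,t)})\big)_i\,\xi_{j+i}. \tag{2.15}$$
Relations (2.14) and (2.15) give (1.1) and $R_N=O(N^\theta)$.

For the lower bound on $R_N$, note that $\sum_{k<N-d}|F_k(a)|^2\le\|a\|_1^2R_N$. If $\theta=0$, then $F_0(a)=\delta a_0^2\gamma\ne0$. If $\theta>0$, the variables $\langle F_k(a),\gamma\rangle$ are centered normal with variances of order $k^{\theta-1}$. Those with $k$ divisible by $2d+1$ are independent. The strong law of large numbers, applied to their normalized squares, gives $R_N\ge cN^\theta$.

Let $\mathbf G$ and $\mathbf H_\gamma$ be the $L\times K$ Hankel matrices of $\zeta$ and $\langle\gamma,x\rangle$. Then $\mathbf E\mathbf E^{\mathrm T}=\mathbf G\mathbf G^{\mathrm T}$ and $\mathbf E\mathbf H^{\mathrm T}=\mathbf G\mathbf H_\gamma^{\mathrm T}$, so
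$$\beta(L,K)\le|\delta|\,\|\mathbf G\mathbf U_K\|\,\|\mathbf H_\gamma\|+\delta^2\|\mathbf G\mathbf G^{\mathrm T}\mathbf U_L\|.$$
The entries of $\mathbf Gv$ are Fourier coefficients of a product of two trigonometric polynomials. By Hölder's inequality and (2.14), $\|\mathbf Gv\|\le CN^{\theta/2}\|v\|_{(4)}$. In particular $\|\mathbf E\|=O(N^{3/4})$.

For a unit vector $g\in\mathbb U[0,K)$, identity (2.15) expresses $\mathbf Gg$ as a combination of $2d$ segments of $\xi$ with coefficients $O(N^{-1/2})$. The same is true of $\mathbf G^{\mathrm T}g$ for a unit vector $g\in\mathbb U[0,L)$. Therefore
$$\|\mathbf G\mathbf U_K\|=O(N^{(\theta-1)/2}),\qquad \|\mathbf G\mathbf G^{\mathrm T}\mathbf U_L\|=O(N^{\theta-1/2}).$$
Since $\|\mathbf H_\gamma\|=O(N^{q+1})$, the proof is complete. □

**Remark 2.1.** For $\theta=1$, the coordinates of (2.13) are multiples of one Gaussian moving average. Apart from the normalization of the variances, this noise belongs to the class (2.10) of [2], where dependence between coordinates is permitted by [2, Remark 2.1].

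## 3. ON THE FASTEST RATES OF EXTRACTION

Let $x$ be a signal as in the Introduction and let $y=x+\delta e$ with $\delta\ne0$. For $0\le\theta\le1$ define
$$\tau(\theta)=\begin{cases}2p-q+(3-\theta)/2&\text{if }q\ge0,\\[2pt] 2p+5/2-\theta&\text{if }q=-\infty.\end{cases}$$

**Proposition 3.1.** *Fix $\theta\in[0,1]$ and $0<\alpha_1<\alpha_2<1$.*

1. *If the noise is admissible and $\Delta_N=o(N^{-\tau(\theta)})$, then $R_N=o(N^\theta)$. The same holds with $O$ in place of $o$ on both sides.*
2. *There is an admissible noise, namely almost every realization of (2.13), with $R_N\asymp N^\theta$ and $\Delta_N=O(N^{-\tau(\theta)})$.*

*Proof.* The second assertion follows from Lemma 2.5 and part 2 of Lemma 2.2.

For the first, note that $\|\mathbf Y\|^2\le N\sum_{n<N}|y_n|^2=O(N^{2p+2})$. By part 1 of Lemma 2.2,
$$\Gamma_n\le Cn^{2p+2}\max_{n/B\le N\le Bn}\Delta_N. \tag{3.1}$$
Hence $\Gamma_n=\eta_nn^{2p+2-\tau(\theta)}$, where $\eta_n\to0$ in the $o$ version and $\eta_n$ is bounded in the $O$ version.

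*The case $q=-\infty$.* Here $\sqrt n\,\Gamma_n=\eta_nn^\theta$. Fix $\varepsilon$ in Proposition 2.1 so small that $C\varepsilon^2\le1/(2B)$. For all large $n$,
$$R_n\le C'\eta_nn^\theta+R_{Bn}/(2B).$$
By (1.1), $R_N=O(N)$, so $(2B)^{-i}R_{B^in}\to0$ as $i\to\infty$. Iterating and using $\theta\le1$, we obtain
$$R_n\le C'n^\theta\sum_{i\ge0}2^{-i}\eta_{B^in},$$
which is the required bound.

*The case $q\ge0$.* Let $\gamma\in\mathbb R^m$ be a unit vector. Consider the coefficients of $j^iz^j$, $i\ge q$, in $\langle\gamma,x_j\rangle$. By the definition of $q$, the sum of their squared moduli is a positive definite form in $\gamma$. Lemma 2.1 therefore gives $\|\langle\gamma,x\rangle1_{[n,2n)}\|\ge cn^{q+1/2}$.

By (1.1), Abel summation and Lemma 2.1, the projection of each coordinate of $e$ on $\mathbb U[n,2n)$ has norm $o(\sqrt n)$. Consequently, uniformly in $\gamma$,
$$\max\big\{|\langle\gamma,F_0(g)\rangle|:\ g\in\mathbb U[n,2n),\ \|g\|=1\big\}\ge cn^{q+1/2}.$$

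Let $v\in\mathbb V[0,n)$ be a real unit vector. Part 1 of Lemma 2.3 with $I=\{0\}$ gives $|\langle F_0(v),F_0(g)\rangle|\le C\Gamma_n$ for all these $g$. Taking $\gamma$ parallel to $F_0(v)$, we get $|F_0(v)|\le Cn^{-q-1/2}\Gamma_n$. By (2.3),
$$R_n\le Cn^{-2q-1}\Gamma_n^2=C\eta_n^2n^\theta.\qquad\square$$

**Corollary 3.1.** *Let the noise be admissible.*

1. *If it is not identically zero, then $\limsup_NN^{\tau(0)}\Delta_N>0$.*
2. *If it has positive power, then $\limsup_NN^{\tau(1)}\Delta_N>0$.*

*For every signal under consideration, the first upper limit is finite for a suitable single impulse, and the second is almost surely finite for a suitable Gaussian moving average.*

*Proof.* As above, the projection of each coordinate of $e$ on $\mathbb U[0,N)$ has norm $o(\sqrt N)$. Hence
$$R_N=\delta^2\sum_{n<N}|e_n|^2+o(N). \tag{3.2}$$
Proposition 3.1 with $\theta=1$ now gives the second assertion.

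If $\Delta_N=o(N^{-\tau(0)})$, then $R_N\to0$. Since $R_N$ is non-decreasing, it vanishes identically, and so $e\in\mathbb U^m$. By (3.2), $\sum_{n<N}|e_n|^2=o(N)$, and Lemma 2.1 forces $e=0$.

The two examples are (2.13) with $\theta=0$ and $\theta=1$. □

This proves the table in the Introduction. In particular, for an oscillating signal with linearly independent coordinates, no admissible noise of positive power improves on the order $N^{-1}$ of [2, Proposition 3.1]. For dependent coordinates an improvement is possible, but harmonic noise cannot provide it.

**Proposition 3.2.** *Let $e_n=\sum_\nu b_\nu\nu^n$ be a non-zero real series, where $b_\nu\in\mathbb C^m$ and $\nu$ runs over a finite subset of the unit circle disjoint from $Z$. Then $\limsup_NN^{2p+1}\Delta_N>0$.*

*Proof.* We have $F_k(a)=\sum_\nu b'_\nu\nu^k$, where the vectors $b'_\nu=\delta b_\nu\prod_z(\nu-z)^{p+1}$ are not all zero. Therefore
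$$\chi_j:=Q_{[0,n)}(S^ja,S^{2n}a)=n\sum_\nu|b'_\nu|^2\nu^{j-2n}+O(1),$$
and $\sum_{j<n}|\chi_j|^2\asymp n^3$.

The vector $v=\sum_{j<n}\bar\chi_jS^ja$ belongs to $\mathbb V[0,2n)$ and has norm $O(n^{3/2})$. The vector $S^{2n}a$ is a sum of $d+1$ vectors $u1_{[l,l+1)}$ with $l\ge2n$, where $u$ is a bounded multiple of $(z^j)$ for some $z\in Z$. By part 1 of Lemma 2.3,
$$cn^3\le Q_{[0,n)}(v,S^{2n}a)\le Cn^2\Gamma_n .$$
Thus $\Gamma_n\ge cn$, and (3.1) gives the result. □

With $p=0$, this shows that the order $N^{-1}$ in part 1 of [2, Proposition 3.1] is exact for $\Delta_N$, for every signal and noise to which that assertion applies.

**Remark 3.1.** Bounds in [1] and [2] are often stated for all window sequences with $L/N\to\alpha\in(0,1)$. Our lower bounds apply to such statements, even for a single $\alpha$. Suppose that $\Delta(L,K)=O(\varphi_N)$ along every such sequence. Then $\Delta_N=O(\varphi_N)$ for some $\alpha_1<\alpha<\alpha_2$. Otherwise we could choose increasing lengths $N_k$ and windows with $|L/N_k-\alpha|\le1/k$ whose errors exceed $k\varphi_{N_k}$.

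**Remark 3.2.** The range of windows cannot be replaced by an arbitrary single sequence. Take
$$x_n^{(1)}=x_n^{(2)}=\cos(2\pi n/3),\qquad e_n^{(1)}=-e_n^{(2)}=\cos(2\pi n/6),$$
and $|\delta|<1$. Then $\mathbf H\mathbf E^{\mathrm T}=\mathbf 0$, and $\mathbf H^{\mathrm T}\mathbf E=\mathbf 0$ whenever $L$ is divisible by 6. For these windows the error is zero once $L$ and $K$ are large.

Growing exponential signals, and windows with $L/N\to0$ or $L/N\to1$, are not covered by our results.

## REFERENCES

[1] Nekrutkin, V. (2010). Perturbation expansions of signal subspaces for long signals. *Statistics and Its Interface* **3** 297–319.

[2] Nekrutkin, V. and Vasilinetc, I. (2017). Asymptotic extraction of common signal subspaces from perturbed signals. *Statistics and Its Interface* **10** 27–32.

[3] Golyandina, N., Nekrutkin, V. and Zhigljavsky, A. (2001). *Analysis of Time Series Structure: SSA and Related Techniques.* Chapman & Hall/CRC, Boca Raton.

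[4] Ivanova, E. and Nekrutkin, V. (2017). Two asymptotic approaches for the exponential signal and harmonic noise in Singular Spectrum Analysis. arXiv:1709.08651.

[5] Golyandina, N. (2010). On the choice of parameters in Singular Spectrum Analysis and related subspace-based methods. *Statistics and Its Interface* **3** 259–279.

[6] Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* **46** 60–89.

[7] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

[8] Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7** 1–46.

[9] Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24** 246–262.

[10] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.
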